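# Approximate Vertex Connectivity in Dynamic Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, McGregor, and Tench (PODS 2015) showed that $\tilde O(kn/\epsilon)$ space suffices to approximate vertex connectivity within a factor $1+\epsilon$ in one pass over a stream of edge insertions and deletions. Here $n$ is the number of vertices and $k$ is the connectivity threshold. Assadi and Shah (SOSA 2023) solved the exact problem in $\tilde O(kn)$ space. We ask how much space approximation can save.

For every $\alpha>1$, we give a linear sketch of $\tilde O(n+kn/\alpha^3)$ bits that distinguishes vertex connectivity at most $k$ from vertex connectivity at least $\alpha k$. Known results on vertex sampling yield only $\tilde O(n+kn/\alpha^2)$. We also prove that our bound is optimal up to logarithmic factors among all one-pass algorithms, provided that $\alpha k\le n/100$ and the stream may contain parallel edges. In particular, $\tilde O(n)$ space suffices for an $n^{1/4}$-approximation, and on such streams this ratio is optimal up to logarithmic factors.

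## 1 Introduction

The vertex connectivity $\kappa(G)$ of a graph is the smallest number of vertices whose failure disconnects it. We study this quantity in the dynamic graph stream model. The algorithm reads a sequence of edge insertions and deletions once, has too little memory to store the graph, and must answer at the end. The standard tool, due to Ahn, Guha, and McGregor [3], is to maintain random linear measurements of the edges at each vertex.

For edge connectivity, approximation is very effective: a $(1+\epsilon)$-approximation takes $\tilde O(n/\epsilon)$ space however large the connectivity is [12]. For vertex connectivity, the published approximate and exact algorithms both use space proportional to $kn$, which is quadratic for highly connected graphs. This paper determines how that cost falls as the approximation factor grows. Throughout, $\tilde O$ hides factors polylogarithmic in $n$.

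### 1.1 Our Contributions and Related Work

We consider the problem of distinguishing $\kappa(G)\le k$ from $\kappa(G)\ge\alpha k$.

**Approximating Vertex Connectivity.** Guha, McGregor, and Tench [9, Theorem 8] solved this problem for $\alpha=1+\epsilon$ in $\tilde O(kn/\epsilon)$ space. Assadi and Shah [5] showed that essentially the same algorithm is exact and uses $O(kn\log^4 n)$ bits.

For large $\alpha$, a better bound follows from a theorem of Censor-Hillel et al. [7]. They show that if the vertices of a $K$-connected graph are kept with probability $p=\Omega(\sqrt{\log n/K})$, then the sample is $\Omega(Kp^2)$-connected with high probability. One can therefore check the minimum degree approximately, sample at rate $p=\Theta(\alpha^{-1}\log n)$, and run the exact algorithm on the sample with threshold $O(pk)$. This takes $\tilde O(n+kn/\alpha^2)$ space. Assadi, Khanna, and Li [4] use subsampling similarly for matchings. We have not seen this bound stated for vertex connectivity, but we regard it as the one to beat.

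Our main result, Theorem 15, is a linear sketch of $\tilde O(n+kn/\alpha^3)$ bits with polynomial-time decoding. The table compares the bounds up to logarithmic factors.

| | Space for $k$ versus $\alpha k$ | Space to $\alpha$-approximate $\kappa$ | Ratio in $\tilde O(n)$ space |
|---|---|---|---|
| [9], [5] | $kn$ | $n^2$ | $n$ |
| [5] with [7] | $n+kn/\alpha^2$ | $n+n^2/\alpha^3$ | $n^{1/3}$ |
| This paper | $n+kn/\alpha^3$ | $n+n^2/\alpha^4$ | $n^{1/4}$ |

The algorithm has two ingredients. Section 3 gives a sketch that samples an edge from a given cut while usually avoiding an unknown small separator. Section 4 shows how to merge clusters using such unreliable edges, with no wrong merge and in $O(\log n)$ rounds. Section 5 combines the two.

**Lower Bounds.** An $\Omega(kn)$ lower bound was known for the exact problem [17, 5]. In Section 6 we show that every one-pass algorithm for the gap problem needs $\Omega(n+kn/(\alpha^3\log^4 n))$ bits when $\alpha k\le n/100$ (Theorem 22). The algorithm need not be a linear sketch, and the streams have polynomial length.

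Like the bounds in [17, 5], ours uses parallel edges. Those papers need only multiplicity two, whereas we need polynomial multiplicities. We do not prove the lower bound for streams in which the graph is simple at all times. The upper bound holds in both settings.

**Finding a Separator.** Our algorithm estimates the size of a minimum vertex cut without producing a cut. This is unavoidable on streams with parallel edges. Theorem 24 shows that, given the promise $\kappa(G)\le k\le n/100$, finding any vertex cut of size at most $n/100$ requires $\Omega(kn)$ bits.

## 2 Models and Preliminaries

**Graphs and Streams.** The vertex set $V$ has size $n$, which we assume exceeds a sufficiently large constant. Each update changes the multiplicity $x_e$ of one pair $e$ by $\pm1$. As in [5], multiplicities are never negative. We assume they are at most $\operatorname{poly}(n)$. The graph $G$ consists of the pairs whose final multiplicity is positive. Space is measured in bits.

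A *vertex cut* is a set of vertices whose removal leaves a disconnected graph. The smallest size of a vertex cut is $\kappa(G)$, and a complete graph has $\kappa=n-1$.

**Definition 1** (Gap Problem)**.** *Let $k\ge1$ be an integer and let $\alpha>1$, with $\alpha k\le n-1$. In $\mathrm{Gap}(k,\alpha)$ the answer must be* Low *if $\kappa(G)\le k$ and* High *if $\kappa(G)\ge\alpha k$.*

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one endpoint in $X$. Let $\nu(X)$ be the size of a maximum matching in $\delta(X)$. An edge *touches* a set if it has an endpoint in that set.

**Lemma 2.** $\nu(X)\ge\min(\kappa(G),|X|,|V\setminus X|)$.

*Proof.* By König's theorem, $\delta(X)$ has a vertex cover of size $\nu(X)$. If this cover is smaller than both $X$ and $V\setminus X$, then it is a vertex cut. □

**Linear Sketches.** A linear sketch is a collection of linear functions of the vector $(x_e)$, chosen at random before the stream. It is *vertex-based* if each function involves only the pairs containing some one vertex. We use two known results. We write $d_{TV}$ for total variation distance.

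**Theorem 3** (Jowhari et al. [11])**.** *For integer vectors whose dimension and entries are bounded by $\operatorname{poly}(n)$, there is a linear sketch of $\operatorname{polylog} n$ bits, including its random seed, with the following property. For any fixed vector, up to total variation distance $n^{-10}$, the decoder returns a uniformly random non-zero coordinate, or reports that there is none.*

**Theorem 4** (Assadi and Shah [5])**.** *There is a vertex-based sketch of $O(kn\log^4n)$ bits that decides with high probability whether $\kappa(G)\ge k$.*

We call the sketch in Theorem 3 an *$\ell_0$-sampler*, and we use it as in [3]. Let $U,U'$ be disjoint vertex sets. For $v\in U\cup U'$, define a vector $\mathbf a^v$ indexed by the pairs between $U$ and $U'$. Its entry at $e$ is $x_e$ if $v\in e\cap U$, is $-x_e$ if $v\in e\cap U'$, and is zero otherwise. The *pair sketch* of $(U,U')$ applies one $\ell_0$-sampler to each of these vectors, using the same seed. It has size $\tilde O(|U|+|U'|)$.

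For any $X$, the support of $\sum_{v\in X\cap(U\cup U')}\mathbf a^v$ is the set of edges of $\delta(X)$ between $U$ and $U'$. By linearity, the pair sketch finds one such edge or reports that none exists. The set $X$ may be given after the stream, as long as it is independent of the seed.

## 3 Sampling Safe Edges

Suppose that $G$ has an unknown small vertex cut $S$. An edge that avoids $S$ has both endpoints on the same side of $S$, so it is safe to contract. Given a set $X$ with $\nu(X)$ large, we want to sample an edge of $\delta(X)$ in such a way that no single vertex is likely to be an endpoint.

We hash the vertices into $h$ groups and consider one edge of $\delta(X)$ for each pair of groups, as in the matching sketch of Chitnis et al. [8]. We then discard high-degree parts of this graph, in the spirit of Parnas and Ron [14]. A first step reduces the degrees of groups to $a^2$, and a second reduces the degrees of vertices to $a$. The saving is that these steps inspect only about a $1/a^3$ fraction of the pairs of groups.

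Let $\lambda=10\ln n$. Fix integers $a\ge1$ and $h\ge100$ with $a^3\le h\le n/\ln n$.

**Sketch.** Make the following choices independently.

- A uniformly random map $g:V\to[h]$, defining groups $V_i=g^{-1}(i)$.
- Uniformly random indices $w_0,w_1,\ldots,w_T\in[h]$, where $T=\lceil\lambda h/a^2\rceil$. We call $w_1,\dots,w_T$ the *pivots*.
- A set $A\subseteq[h]$ containing each index independently with probability $p=\min(1,\lambda/a)$.
- A set $B\subseteq[h]$ containing each index independently with probability $r=1/\sqrt{ah}$.

Let $I=\{w_1,\ldots,w_T\}\cup B$ and $J=I\cup A\cup\{w_0\}$. Store the pair sketch of $(V_i,V_j)$ for all distinct $i\in I$ and $j\in J$.

Since $a^3\le h$, we have $\mathbb E|B|=\sqrt{h/a}\le h/a^2$. By the Chernoff bound, with probability $1-n^{-5}$ we have $|I|=O(\lambda h/a^2)$, $|J|=O(\lambda h/a)$, and $|V_i|=O(n/h)$ for all $i$. If these bounds fail, we store nothing and return the failure symbol $\bot$. The size, including the random choices, is therefore $\tilde O(nh/a^3)$.

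Fix $X\subseteq V$. Let $Q$ be the graph on $[h]$ in which distinct $i,j$ are adjacent if some edge of $\delta(X)$ joins $V_i$ and $V_j$. For the analysis, imagine that every pair of groups has a pair sketch. For $ij\in E(Q)$, let $e_{ij}$ be the edge that this sketch returns, or an arbitrary valid edge if the sketch errs. Put $\Gamma=\{e_{ij}:ij\in E(Q)\}$.

Note that $Q$ and $\Gamma$ are independent of $A$, $B$, and the $w_t$. We analyze the algorithm with error-free access to the stored part of $Q$ and $\Gamma$, and without the size cutoff. This changes probabilities by $O(n^{-5})$.

**Algorithm.**

1. Initially every index is *alive*. For $t=1,\ldots,T$: if $w_t$ is alive, it *kills* all of its alive neighbors in $Q$.
2. If $w_0$ was killed, say by $s$, return $e_{w_0s}$.
3. Let $\Gamma_1=\{e_{ij}\in\Gamma: i,j\text{ alive}\}$. A vertex is *marked* if an edge of $\Gamma_1$ joins it to a group $V_j$ with $j\in A$. Let $\Gamma_2$ consist of the edges of $\Gamma_1$ with no marked endpoint.
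4. Return any $e_{ij}\in\Gamma_2$ with $i,j\in B$. If there is none, return $\bot$.

The stored pairs suffice to compute the output. The fate of an index depends only on its adjacencies to the pivots and on the adjacencies among the pivots, so it is known for every index in $J$. The pairs in $B\times A$ then determine the marked vertices in the groups indexed by $B$. Step 4 uses the pairs in $B\times B$.

**Analysis.** Step 1 is the beginning of the random greedy algorithm for independent sets. Part (a) of the next lemma is closely related to Veldt's analysis of that algorithm [18]. Part (b) is the residual degree bound used by Ahn et al. [2].

**Lemma 5.** *Fix $Q$.*

*(a) The expected number of indices killed by any given index is at most $1$.*

*(b) With probability at least $1-n^{-9}$, every index that is alive after Step 1 has at most $a^2$ alive neighbors.*

*Proof.* Fix an index $s$. Let $d_t$ be its number of alive neighbors just before iteration $t$ if $s$ is then alive, and let $d_t=0$ otherwise. Given the past, $s$ kills $d_t/h$ indices in expectation in iteration $t$. The probability that $s$ is killed in this iteration is also $d_t/h$. Summing over $t$, the expected number of indices killed by $s$ equals the probability that $s$ is killed. This proves (a).

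If $s$ ends alive with more than $a^2$ alive neighbors, then it survived $T$ iterations in each of which $d_t>a^2$. This has probability at most $(1-a^2/h)^T\le n^{-10}$. A union bound gives (b). □

**Lemma 6.** *For every fixed $S\subseteq V$, the algorithm returns an edge touching $S$ with probability at most $3|S|/h+n^{-9}$.*

*Proof.* Condition on $g$ and $\Gamma$. Step 2 returns such an edge only if $w_0\in g(S)$ or $w_0$ is killed by an index in $g(S)$. The index $w_0$ is uniform and independent of the pivots. By Lemma 5(a), each of the two events has probability at most $|S|/h$.

For Step 4, condition also on the pivots. The edges of $\Gamma_1$ at a given vertex lead to distinct groups. Hence a vertex with more than $a$ such edges is unmarked with probability at most $(1-p)^a\le n^{-10}$. So, with probability at least $1-n^{-9}$, at most $a|S|$ edges of $\Gamma_2$ touch $S$. Each of them has both indices in $B$ with probability $r^2=1/(ah)$. □

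**Lemma 7.** *If $\nu(X)\ge100\lambda ah$, then the algorithm returns an edge with probability at least $1/200$.*

*Proof.* Let $\rho$ be the probability, over all random choices, that $w_0$ is killed. If $\rho\ge1/200$ we are done by Step 2, so assume $\rho<1/200$. Let $q$ be the probability that two given distinct indices are adjacent in $Q$. The first pivot kills all of its neighbors, so $\rho\ge(1-1/h)q$. Thus $q<1/100$.

Call a vertex *heavy* if at least $h/50$ edges of $\delta(X)$ are incident to it.

**Claim.** *There are fewer than $h$ heavy vertices.*

*Proof of Claim.* Otherwise $V_1$ contains a heavy vertex with probability at least $1-1/e$. Condition on the identity of the first heavy vertex in $V_1$, in some fixed order. The other vertices are still placed independently, and each lies in $V_2$ with probability at least $1/h$. Hence $q\ge(1-1/e)(1-e^{-1/50})>1/100$, a contradiction. □

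Fix a matching $M\subseteq\delta(X)$ of size $m=\lceil100\lambda ah\rceil$. An edge of $M$ can be absent from $\Gamma_2$ for three reasons.

*It is not in $\Gamma$.* Let $uv\in M$ have no heavy endpoint. It lies in $\Gamma$ if $g(u)\ne g(v)$ and no other edge of $\delta(X)$ joins these two groups. Condition on distinct values of $g(u)$ and $g(v)$. Another edge at $u$ or $v$ joins the groups with probability at most $2/50$. An edge disjoint from $uv$ joins them with probability at most $q$. Therefore
$$\mathbb P[uv\notin\Gamma]\le 1/h+2/50+q\le0.06 .$$
Fewer than $h\le0.01m$ edges of $M$ have a heavy endpoint, so $\mathbb E|M\setminus\Gamma|\le0.07m$. By Markov's inequality, $|M\setminus\Gamma|\le0.35m$ with probability at least $0.8$.

*One of its groups is killed.* The expected number of killed indices is $\rho h$, so at most $h/20$ are killed with probability at least $0.9$. By the Chernoff bound, with probability $1-o(1)$ every group contains at most $4m/h$ endpoints of $M$. When both events occur, at most $0.2m$ edges of $M$ touch a killed group.

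*One of its endpoints is marked.* Under the event of Lemma 5(b), $|\Gamma_1|\le a^2h/2$. The expected number of marked vertices is then at most $2|\Gamma_1|p\le\lambda ah\le0.01m$. So at most $0.1m$ vertices are marked with probability at least $0.9-o(1)$.

Altogether, with probability at least $1/2$ we have $m':=|\Gamma_2|\ge0.35m\ge ah$ and every group meets at most $a^2$ edges of $\Gamma_2$. Condition on such an outcome; $B$ is independent of it.

Let $N$ count the edges of $\Gamma_2$ with both indices in $B$. Then $\mathbb EN=m'r^2\ge1$. Two distinct edges of $\Gamma_2$ share at most one index, so
$$\frac{\mathbb E[N^2]}{(\mathbb EN)^2}\le\frac{(m'r^2)^2+m'r^2+2a^2m'r^3}{(m'r^2)^2}\le2+\frac{2a^2}{\sqrt{ah}}\le4 .$$
Hence $\mathbb P[N>0]\ge1/4$. Whenever $N>0$, either Step 2 or Step 4 returns an edge. The overall probability is at least $1/8$. □

Restoring the $O(n^{-5})$ error gives the result of this section.

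**Theorem 8** (Safe-Edge Sketches)**.** *Let $a\ge1$ and $h\ge100$ be integers with $a^3\le h\le n/\ln n$. There is a vertex-based sketch of $\tilde O(nh/a^3)$ bits whose decoder, given a fixed set $X$, returns a pair with exactly one endpoint in $X$ or returns $\bot$. It has these properties.*

1. *For every fixed $S\subseteq V$, the probability of returning a non-edge or an edge touching $S$ is at most $3|S|/h+O(n^{-5})$.*
2. *If $\nu(X)\ge100\lambda ah$, the probability of returning an edge is at least $1/400$.*

## 4 Merging Clusters with Noisy Votes

We cannot simply contract one sampled edge for each cluster. There may be many clusters, so some sampled edges will touch the separator, and a single wrong contraction can destroy it. Instead we sample many edges for each cluster and use only the fact that most of them are safe. Taking a majority is not enough, because these edges may all lead to different clusters.

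In this section $V$ is partitioned into *clusters*, and $f:V\to\{0,1\}$ is an unknown coloring. Set
$$\ell=\lceil\log_2n\rceil+1,\qquad\tau=\frac1{2\ell+2},\qquad d=\lceil2\ln n\rceil,\qquad\epsilon=\frac{\tau}{5d}.$$

**Definition 9** (Votes)**.** *A* vote *is a probability distribution $\mu$ on $V$ together with a vertex $v$, its* anchor*. It is* accurate *if $\mu(\{w:f(w)\ne f(v)\})\le\epsilon$. The votes* of a cluster *are those anchored in it.*

### 4.1 Two Merging Rules

We will find two clusters of the same color by comparing short random walks that follow the votes. The next lemma uses an entropy argument familiar from the study of harmonic functions; see Benjamini et al. [6].

**Lemma 10.** *Let $P$ be a stochastic matrix with zero diagonal on at most $n$ states. There are distinct states $x,y$ and an integer $0\le s<d$ such that $d_{TV}(P^{s+1}(x,\cdot),P^s(y,\cdot))\le1/2$.*

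*Proof.* Run the chain $\xi_0,\ldots,\xi_d$ from a fixed state, and measure entropy in nats. By the Markov property,
$$\sum_{i=0}^{d-1}I(\xi_d;\xi_{i+1}\mid\xi_i)=\sum_{i=0}^{d-1}\big(H(\xi_d\mid\xi_i)-H(\xi_d\mid\xi_{i+1})\big)=H(\xi_d)\le\ln n .$$
So some term is at most $1/2$. With $s=d-i-1$, this term is the expected Kullback–Leibler divergence of $P^s(\xi_{i+1},\cdot)$ from $P^{s+1}(\xi_i,\cdot)$. Some possible value $(x,y)$ of $(\xi_i,\xi_{i+1})$ therefore has divergence at most $1/2$. We have $x\ne y$ because the diagonal is zero. Pinsker's inequality completes the proof. □

Given a partition and a set of votes, we use the following rules.

- **Rule 1.** If a vote $\mu$ of a cluster $X$ has $\mu(Y)\ge\tau$ for another cluster $Y$, merge $X$ and $Y$.
- **Rule 2.** Suppose that $\mathcal F$ is a non-empty family of clusters with union $U$, and that each $X\in\mathcal F$ has a vote $\mu_X$ with $\mu_X(U\setminus X)\ge\tau$. Define a stochastic matrix on $\mathcal F$ by $P(X,X)=0$ and $P(X,Y)=\mu_X(Y)/\mu_X(U\setminus X)$ for $Y\ne X$. Merge a pair of clusters given by Lemma 10.

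To find a family for Rule 2, start with all clusters and repeatedly discard a cluster that has no suitable vote relative to the remaining family. No member of a valid family is ever discarded. Thus both rules can be applied in polynomial time.

**Lemma 11.** *If all clusters are monochromatic and all votes are accurate, then each rule merges two clusters of the same color.*

*Proof.* For Rule 1 this follows from $\tau>\epsilon$. In Rule 2, one step of $P$ changes color with probability at most $\epsilon/\tau=1/(5d)$. A walk of at most $d$ steps therefore ends in its starting color with probability at least $4/5$. Two such walks from differently colored clusters end in distributions at distance at least $3/5>1/2$. □

### 4.2 How many rounds are needed?

Start with any partition $\mathcal P_0$ and no votes. As long as there are at least two clusters, perform a *round*:

1. Give every cluster $X$ a new vote $\mu$, anchored in $X$, with $\mu(X)=0$.
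2. Apply the rules, using the votes of this and all earlier rounds, until neither rule applies.

Let $\mathcal P_t$ be the partition after round $t$. The number of clusters need not fall by a constant factor in a round. We show instead that clusters which contain most of the mass of their own votes must grow exponentially.

**Lemma 12.** *However the votes are chosen, a single cluster remains after fewer than $\ell$ rounds.*

*Proof.* The *leak* of $X\in\mathcal P_t$ is the maximum of $\mu(V\setminus X)$ over its votes from rounds $1,\ldots,t$. It is zero if there are none. We prove by induction on $t$ that
$$\text{if }X\in\mathcal P_t\text{ has leak at most }\gamma\text{ and }\gamma+2t\tau<1,\text{ then }|X|\ge2^t .$$

This is clear for $t=0$. For $t\ge1$, let $\mathcal F$ be the family of clusters of $\mathcal P_{t-1}$ contained in $X$. Then $|\mathcal F|\ge2$, since otherwise the vote given to $X$ in round $t$ would make its leak $1$.

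Now consider only the votes of rounds $1,\ldots,t-1$. With these votes, neither rule applies to $\mathcal P_{t-1}$. Since Rule 2 fails for $\mathcal F$, there is $X_1\in\mathcal F$ all of whose votes satisfy $\mu(X\setminus X_1)<\tau$. Since it fails for $\mathcal F\setminus\{X_1\}$, there is another cluster $X_2\in\mathcal F$ all of whose votes satisfy $\mu(X\setminus(X_1\cup X_2))<\tau$. Since Rule 1 fails, the votes of $X_2$ also satisfy $\mu(X_1)<\tau$.

All these votes are anchored in $X$, so they have $\mu(V\setminus X)\le\gamma$. Thus $X_1$ and $X_2$ have leak at most $\gamma+2\tau$ in $\mathcal P_{t-1}$. By induction each has at least $2^{t-1}$ vertices, and so $|X|\ge2^t$.

Suppose that $\ell$ rounds are performed. Rule 2 fails for the family $\mathcal P_\ell$, so some cluster has leak less than $\tau$. As $(2\ell+1)\tau<1$, this cluster has at least $2^\ell>n$ vertices, which is impossible. □

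## 5 Approximating Vertex Connectivity

We now solve $\mathrm{Gap}(k,\alpha)$. With $\lambda$, $\ell$, and $\epsilon$ as above, let
$$K=\alpha k,\qquad\eta=\epsilon/1600,\qquad h=\lceil4k/\eta\rceil=\Theta(k\log^2n).$$
If $K<200\lambda h$, then $\alpha=O(\log^3n)$, and Theorem 4 with threshold $k+1$ already uses $\tilde O(kn/\alpha^3)$ bits. So assume $K\ge200\lambda h$, and set
$$a=\min\left(\left\lfloor\frac K{200\lambda h}\right\rfloor,\lfloor h^{1/3}\rfloor\right),\qquad N=\lceil15\eta^{-1}\ln n\rceil .$$
These values of $a$ and $h$ satisfy the hypotheses of Theorem 8, and $K/2\ge100\lambda ah$.

**Sketch.** Choose a set $Z$ of *centers* by including each vertex independently with probability $1/(4k)$. As in [9], this rate makes it likely that $Z$ misses a given separator of size $k$. For each $v\notin Z$, store an $\ell_0$-sampler of the edges from $v$ to $Z$.

For each of $\ell$ rounds, also store $N$ independent *trials*. A trial has two parts:

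- a safe-edge sketch with parameters $a$ and $h$;
- a set $U$ containing each vertex independently with probability $1/h$, together with an $\ell_0$-sampler of the edges from $z$ to $U$ for each center $z$.

**Algorithm.**

1. Assign each $v\notin Z$ to a neighboring center. If some $v$ has none, answer Low. Each center and the vertices assigned to it form an initial cluster.
2. While there are at least two clusters, perform a round using $N$ fresh trials.
   - (a) Query every trial with every cluster $X$, as follows. If $|X|\ge K/2$ and $|V\setminus X|\ge K/2$, use the safe-edge sketch. Otherwise, take the first center $z$ in the smaller of $X$ and $V\setminus X$, and sample an edge from $z$ to $U$. Return this edge if it exists and crosses the cut, and return $\bot$ if not.
   - (b) If some cluster receives fewer than $N/800$ edges, counted with repetition, answer Low.
   - (c) Give each cluster $X$ a vote, anchored at any of its vertices, equal to the empirical distribution of the endpoints outside $X$ of its edges. Apply the rules of Section 4 until neither applies.
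3. Answer High.

By Lemma 12, the algorithm never runs out of trials.

**Analysis.** The clusters at the start of a round depend only on Step 1 and on earlier rounds. Conditioned on these, each cluster is a fixed set and its $N$ queries are independent.

**Lemma 13.** *If $\kappa(G)\ge K$, the algorithm answers* High *with probability $1-O(n^{-3})$.*

*Proof.* Every degree is at least $K$. A given vertex therefore has no neighboring center with probability at most $e^{-K/(4k)}\le n^{-10}$, and Step 1 succeeds with probability $1-O(n^{-9})$.

Consider a query for a cluster $X$. If both sides of the cut have at least $K/2$ vertices, then $\nu(X)\ge K/2$ by Lemma 2. Theorem 8 then gives an edge with probability at least $1/400$.

Otherwise, at least half of the neighbors of $z$ lie across the cut. The set $U$ contains a neighbor of $z$ with probability at least $1-e^{-K/h}\ge1/2$. By symmetry, a uniformly random neighbor in $U$ is then a uniformly random neighbor of $z$. So the query gives an edge with probability at least $1/4-n^{-10}$.

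In both cases, the Chernoff bound shows that $X$ receives fewer than $N/800$ edges with probability at most $e^{-N/3200}\le n^{-5}$. Take a union bound over at most $n$ clusters in each of at most $\ell$ rounds. □

**Lemma 14.** *If $\kappa(G)\le k$, the algorithm answers* Low *with probability at least $1/2$.*

*Proof.* Since $k<n-1$, there is a partition $(L,S,R)$ of $V$ with $|S|\le k$, with $L$ and $R$ non-empty, and with no edge between $L$ and $R$. With probability at least $3/4-o(1)$, we have $Z\cap S=\emptyset$ and no sampler errs in Step 1. Condition on such an outcome. We may assume that Step 1 does not answer Low.

Let $f$ color each initial cluster according to whether its center lies in $L$ or in $R$. A vertex outside $S$ is equal or adjacent to its center, so it receives the color of its own side. It follows that both colors occur, and that every edge avoiding $S$ is monochromatic.

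Call the result of a query *bad* if it is a non-edge or touches $S$. A safe-edge sketch gives a bad result with probability at most $3k/h+O(n^{-5})\le\eta$. For the other kind of query we have $z\notin S$, so a bad result requires a sampler error or $U\cap S\ne\emptyset$. This has probability at most $n^{-10}+k/h\le\eta$.

By the Chernoff bound, a given cluster receives more than $2\eta N$ bad results in a round with probability at most $e^{-\eta N/3}\le n^{-5}$. With probability $1-o(1)$ this never happens. In that case, every vote formed for a monochromatic cluster puts mass at most $2\eta N/(N/800)=\epsilon$ on the other color, and so is accurate. By Lemma 11 and induction, all clusters stay monochromatic. At least two clusters therefore always remain, and the algorithm cannot answer High. □

Run $3\lceil\log_2n\rceil$ independent copies and answer Low if any copy does. By Lemmas 13 and 14, the error probability is at most $n^{-2}$. There are polylogarithmically many trials in total, and
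$$h/a^3=O\big(1+\lambda^3h^4/K^3\big)=\tilde O(1+k/\alpha^3).$$
Theorem 8 now bounds the total size, and we obtain our main result.

**Theorem 15.** *For every integer $k\ge1$ and every $\alpha>1$ with $\alpha k\le n-1$, there is a vertex-based linear sketch of $O((n+kn/\alpha^3)\operatorname{polylog}n)$ bits that distinguishes $\kappa(G)\le k$ from $\kappa(G)\ge\alpha k$ with probability at least $1-n^{-2}$. It can be maintained in one pass over a dynamic stream and decoded in polynomial time.*

For example, $\tilde O(n)$ space distinguishes connectivity $k$ from connectivity $k^{4/3}$. We can also dispense with the threshold.

**Corollary 16.** *For every $\alpha\ge4$, a sketch of $\tilde O(n+n^2/\alpha^4)$ bits yields, with high probability, an estimate $\hat\kappa$ such that $\kappa(G)/\alpha\le\hat\kappa\le\kappa(G)$.*

*Proof.* Test whether $G$ is connected using Theorem 4, and output $0$ if it is not. In parallel, solve $\mathrm{Gap}(k,\alpha/2)$ for every $k\in\{1,2,4,\ldots\}$ with $\alpha k/2\le n-1$. If $G$ is connected, output the largest $k$ for which the answer is High, or $1$ if there is none.

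The answer High at $k$ implies $\kappa(G)>k$, so $\hat\kappa\le\kappa(G)$. The test at $2\hat\kappa$ either answers Low or is not run. In both cases $\kappa(G)<\alpha\hat\kappa$. The space bound follows because every $k$ used is at most $2n/\alpha$. □

## 6 Lower Bounds

We now show that Theorem 15 is optimal up to logarithmic factors. Throughout this section the stream may contain parallel edges, $k\le\alpha k\le n/100$, and $K=\lceil\alpha k\rceil$.

### 6.1 Warm-Up: A Linear Lower Bound

**Lemma 17.** *Any one-pass algorithm that solves $\mathrm{Gap}(k,\alpha)$ with probability $2/3$ uses $\Omega(n)$ bits.*

*Proof.* We reduce from indexing, whose one-way communication complexity is linear [1]. Alice has $x\in\{0,1\}^{n-K}$ and Bob has an index $i$. The vertices are $v_1,\ldots,v_{n-K}$ and a set $C$ of size $K$. Alice inserts a clique on $C$, joins $v_j$ to all of $C$ whenever $x_j=1$, and sends the memory state. Bob joins $v_j$ to all of $C$ for every $j\ne i$. The connectivity is $K$ if $x_i=1$ and is $0$ otherwise. □

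### 6.2 From Streams to Exposed Pairs

Let $\sigma=\lfloor k/2\rfloor$. Choose a random partition $\Pi=(L,S,R)$ of $V$ as follows. First choose $|L|$ uniformly among the integers in $(n/4,n/2]$. Then choose a uniformly random partition with this value of $|L|$ and with $|S|=\sigma$. Note that $|R|\ge0.49n$.

For $Y\subseteq L\times R$, let $G_Y$ consist of a clique on $L\cup S$, a clique on $R\cup S$, and the edges $Y$. Every vertex cut of $G_Y$ contains $S$ and a vertex cover of $Y$. Conversely, $S$ together with a cover of size at most $n/4$ is a vertex cut. Writing $\nu(Y)$ for the matching number of $Y$, we get
$$\kappa(G_Y)=\sigma+\nu(Y)\qquad\text{whenever }\nu(Y)\le n/4.\tag{1}$$

Let $D=n^6$, and let $X^1,\ldots,X^D$ be independent, uniformly random 0/1 vectors indexed by all pairs of vertices. They are independent of $\Pi$. Let $U$ be the restriction of $\sum_iX^i$ to $L\times R$. Identifying sets of pairs with their indicator vectors, we define the *stream for $Y$*:

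1. Insert every pair once.
2. For $i=1,\ldots,D$, insert the pairs in $X^i$.
3. For every $e\in L\times R$, delete $1+U_e-Y_e$ copies of $e$.

Pairs are always processed in a fixed order. The stream is legal, has length $O(n^8)$, and defines $G_Y$.

Consider an algorithm with $s$ bits of memory, and fix its coins. Let $M_0$ be its state after Step 1, and let $M_i$ be its state after block $X^i$. Thus $M_i$ is a function of $M_{i-1}$ and $X^i$. Write $\mathbf M=(M_1,\ldots,M_D)$.

The next lemma says that the algorithm effectively sees $Y$ only on a small set of pairs chosen in advance. Conditioning on the states between many random blocks is an idea used by Hosseini, Lovett, and Yaroslavtsev [10] for modular updates. The last part of the proof is a form of Mineka's coupling [13].

**Lemma 18.** *There is a set $W\subseteq L\times R$, determined by $(\Pi,\mathbf M)$, with these properties.*

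1. $\mathbb E\big[|W|/(|L||R|)\big]\le40s/(kn)$.
2. *Conditioned on any value of $(\Pi,\mathbf M)$, and for every $Y\subseteq L\times R$, the outputs on the streams for $Y$ and for $Y\cap W$ are at total variation distance $O(1/n)$.*

*Proof.* Fixing $\mathbf M$ imposes a separate condition on each block. Hence the blocks are independent given $(\Pi,\mathbf M)$, and the conditional law of $X^i$ is its law given $(M_{i-1},M_i)$.

For $e\in L\times R$, let $X^i_{-e}$ denote the coordinates of $X^i$ in $(L\times R)\setminus\{e\}$. Let $H_i(e)$ be the entropy in bits of $X^i_e$ given $X^i_{-e}$, under this conditional law. Call $e$ *exposed* if $H_i(e)<1/2$ for more than $D/2$ values of $i$. Let $W$ be the set of exposed pairs.

*Property 1.* Fix $i$. For fixed $\Pi$ and $e$,
$$\iota(\Pi,e):=\mathbb E_{\mathbf M}[1-H_i(e)]=I(X^i_e;M_i\mid X^i_{-e},M_{i-1}).$$
Take an ordering $u_1,\ldots,u_n$ of $V$, and order the pairs $u_ju_{j'}$ with $j<j'$ lexicographically. By the chain rule,
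$$\sum_eI(X^i_e;M_i\mid X^i_{<e},M_{i-1})\le s,\tag{2}$$
where $X^i_{<e}$ denotes the coordinates before $e$.

Consider the terms $e=u_ju_{j'}$ with $n/4<j\le n/2$ and $n-\sigma\le j'\le n$. There are at least $(n/5)(\sigma+1)\ge kn/10$ of them. With such a term associate the partition
$$L=\{u_1,\ldots,u_j\},\qquad S=\{u_{n-\sigma},\ldots,u_n\}\setminus\{u_{j'}\},\qquad R=V\setminus(L\cup S).$$
Then $e\in L\times R$, and every other pair of $L\times R$ precedes $e$. The coordinates of $X^i$ are independent of one another and of $M_{i-1}$, so conditioning on more of them cannot decrease the mutual information. The term for $e$ in (2) is therefore at least $\iota(\Pi,e)$.

If the ordering and the term are chosen uniformly, then $\Pi$ has the distribution defined above and $e$ is uniform in $L\times R$. Hence $\mathbb E[1-H_i(e)]\le10s/(kn)$ for every $i$. For an exposed pair, the average of $1-H_i(e)$ over $i$ exceeds $1/4$. Markov's inequality gives Property 1.

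*Property 2.* Condition on $(\Pi,\mathbf M)$ and let $e\notin W$. Consider a block with $H_i(e)\ge1/2$. Let $\theta(y)$ be the probability of the less likely value of $X^i_e$ given $X^i_{-e}=y$. The binary entropy of $\theta$ is at most $2\sqrt\theta$. Thus $\mathbb E\sqrt\theta\ge1/4$, and so $\mathbb E\theta\ge1/16$.

We can generate this block on $L\times R$ as follows. Draw $y$. With probability $2\theta(y)$, set $X^i_e$ by a fair coin. Otherwise, give it its more likely value. The fair coin is used with probability at least $1/8$.

There are at least $D/2$ such blocks, and they are independent. So the number $F$ of fair coins used is at least $D/32$, except with probability $e^{-\Omega(D)}$. Given everything except the outcomes of these coins, $U$ is a fixed vector plus $\mathrm{Bin}(F,1/2)$ times the unit vector $\mathbf 1_e$. This binomial distribution is within $O(F^{-1/2})$ of its shift by one. Therefore
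$$d_{TV}(U,\,U-\mathbf 1_e)=O(D^{-1/2})=O(n^{-3}).$$

Applying the triangle inequality over the at most $n^2$ pairs of $Y\setminus W$ gives $d_{TV}(U-Y,\,U-(Y\cap W))=O(1/n)$. The output on the stream for $Y$ is a function of $\Pi$, $M_D$, and $U-Y$, so Property 2 follows. □

### 6.3 Hiding a Large Matching

We next construct two distributions on $Y$ whose matching numbers are far apart, but which look alike on any set of pairs of density well below $1/\alpha^3$. Shah [16] proves lower bounds for matching size under non-adaptive adjacency-list queries. We need a bound for queries to pairs.

We use moment matching, a standard technique in lower bounds for support size estimation [15, 19].

**Lemma 19.** *For every integer $t\ge1$ and every $\Lambda_0\ge2$, there are distributions $P_0,P_1$ on $[0,t^2\Lambda_0]$ with the same first $t$ moments such that $P_0(z\ne0)\le4/\Lambda_0$ and $P_1(z\ge1)=1$.*

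*Proof.* Let $y_i=i^2\Lambda_0$ for $0\le i\le t$, and let $c_i=\prod_{j\ne i}(1-y_j)/(y_i-y_j)$. By Lagrange interpolation, $\phi(1)=\sum_ic_i\phi(y_i)$ for every polynomial $\phi$ of degree at most $t$. We have $c_0>0$, and for $i\ge1$,
$$|c_i|\le\frac1{i^2\Lambda_0}\prod_{1\le j\le t,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{i^2\Lambda_0}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac2{i^2\Lambda_0}.$$

Let $P_0$ put mass $c_i$ at $y_i$ whenever $c_i>0$. Let $P_1$ put mass $1$ at the point $1$, and mass $|c_i|$ at $y_i$ whenever $c_i<0$. These measures have equal moments of orders $0,\ldots,t$, and their common total mass is at least $1$. Normalizing them proves the lemma, since $\sum_{i\ge1}2/i^2<4$. □

In this subsection assume $k\ge\alpha^3\ln^4n$. Set
$$m=5K,\quad t=\lceil100\ln n\rceil,\quad\Lambda_0=\frac{32m}k,\quad\Lambda=t^2\Lambda_0,\quad\gamma=\frac k{8|R|},\quad\beta=\frac k{16\Lambda^2m}.$$
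Then $\Lambda=\Theta(\alpha\log^2n)$ and $\beta=\Theta(1/(\alpha^3\log^4n))$. Also $8\Lambda\le k$, $m<n/4$, and $m\le|R|/4$.

Fix $L_0\subseteq L$ of size $m$. For $b\in\{0,1\}$, generate $Y_b\subseteq L_0\times R$ as follows.

1. Each $v\in L_0$ independently draws a value $z_v$ from $P_b$.
2. Each $u\in R$ independently becomes a *hub* with probability $\gamma$.
3. Each pair $vu\in L_0\times R$ is included independently, with probability
$$\frac{z_v}{|R|}\ \text{ if $u$ is not a hub},\qquad\frac{(1-\gamma)(\Lambda-z_v)}{\gamma|R|}\ \text{ if $u$ is a hub}.$$

Both probabilities are at most $\Lambda/(\gamma|R|)=8\Lambda/k\le1$. They are chosen so that their average over the type of $u$ does not depend on $z_v$. To learn about $z_v$, one must therefore learn something about which neighbors of $v$ are hubs.

**Lemma 20.** *With probability $1-o(1)$, $\kappa(G_{Y_0})\le k$. With probability $1-o(1)$, $\kappa(G_{Y_1})\ge K$.*

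*Proof.* The hubs and the vertices with $z_v\ne0$ cover $Y_0$. Their expected number is at most $k/8+4m/\Lambda_0=k/4$. By the Chernoff bound, $\nu(Y_0)\le k/2$ with probability $1-o(1)$.

For $Y_1$, at least $|R|/2$ vertices of $R$ are non-hubs with probability $1-o(1)$. Given this, match the vertices of $L_0$ greedily to non-hubs, revealing their edges one vertex at a time. At least $|R|/4$ non-hubs are always available, and every $z_v$ is at least $1$. So each vertex is matched with conditional probability at least $1-e^{-1/4}>0.22$. Hence $\nu(Y_1)\ge m/5=K$ with probability $1-o(1)$.

In both cases $\nu(Y_b)\le m<n/4$, so (1) applies. □

**Lemma 21.** *If $W\subseteq L_0\times R$ is fixed and $|W|\le\beta m|R|$, then $d_{TV}(Y_0\cap W,\,Y_1\cap W)=O(n^{-4})$.*

*Proof.* We change the distribution of $z_v$ from $P_0$ to $P_1$ for one vertex $v$ at a time. It suffices to show that each change contributes $O(n^{-5})$, for any fixed values $z_{v'}\in[0,\Lambda]$ at the other vertices.

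For $u\in R$, let $O_u$ be the set of edges of $Y\cap W$ at $u$, excluding $vu$. Let $\gamma_u$ be the probability that $u$ is a hub given $O_u$. The pairs (type of $u$, $O_u$) are independent over $u$ and are independent of $z_v$. So, given all the $O_u$ and given $z_v=z$, the pairs $vu\in W$ are present independently, with probabilities
$$(1-\gamma_u)\frac z{|R|}+\gamma_u\frac{(1-\gamma)(\Lambda-z)}{\gamma|R|}=a_u+b_uz,\qquad\text{where }b_u=\frac{\gamma-\gamma_u}{\gamma|R|}$$
and $a_u\in[0,1]$ does not depend on $z$. Put $\Phi=\Lambda\sum_{u\in R}|b_u|$.

**Claim.** $\mathbb P[\Phi>t/20]=O(n^{-5})$.

*Proof of Claim.* Let $d_u$ be the number of pairs of $W$ at $u$. For either type of $u$, the set $O_u$ is non-empty with probability at most $8\Lambda d_u/k$. So the laws of $O_u$ for the two types are at total variation distance $\Delta_u\le8\Lambda d_u/k$. By Bayes' rule, $\mathbb E|\gamma_u-\gamma|=2\gamma(1-\gamma)\Delta_u$. Therefore
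$$\mathbb E\Phi\le\sum_u\frac{16\Lambda^2d_u}{k|R|}=\frac{16\Lambda^2|W|}{k|R|}\le1 .$$
The terms $\Lambda|b_u|$ are independent and lie in $[0,1]$. Hence $\mathbb E[e^\Phi]\le e^{e-1}$, and $\mathbb P[\Phi>t/20]\le e^{e-1}e^{-t/20}=O(n^{-5})$. □

Fix values of the $O_u$ for which $\Phi\le t/20$. Let $\chi$ be the signed measure on $\{0,1\}$ with $\chi(1)=1$ and $\chi(0)=-1$. Given $z_v=z$, the law of the edges of $Y\cap W$ at $v$ is
$$\bigotimes_{u:\,vu\in W}\big(\mathrm{Bernoulli}(a_u)+zb_u\chi\big)=\sum_{j\ge0}z^j\Psi_j .$$
The signed measures $\Psi_j$ do not depend on $z$, and expanding the product gives $\|\Psi_j\|_1\le(2\sum_u|b_u|)^j/j!$.

Now average over $z$ drawn from $P_0$ and from $P_1$, and subtract. The terms with $j\le t$ cancel. Since $0\le z\le\Lambda$, the remainder has norm at most
$$\sum_{j>t}\frac{(2\Phi)^j}{j!}\le\sum_{j>t}\left(\frac e{10}\right)^j\le2^{-t}\le n^{-5}.$$
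Together with the claim, this bounds the contribution of $v$ by $O(n^{-5})$. □

**Theorem 22.** *Let $k\ge1$ and $\alpha>1$ satisfy $\alpha k\le n/100$. Any one-pass algorithm that solves $\mathrm{Gap}(k,\alpha)$ with probability at least $2/3$, on dynamic streams of length $O(n^8)$ with parallel edges, uses*
$$\Omega\left(n+\frac{kn}{\alpha^3\log^4n}\right)\text{ bits.}$$

*Proof.* By Lemma 17, it suffices to prove the second term, and we may assume $k\ge\alpha^3\ln^4n$. Suppose that the algorithm uses $s\le\beta kn/400$ bits. Choose $\Pi$, a uniformly random $L_0\subseteq L$ of size $m$, and $Y_b$, all independently of the blocks. Run the algorithm on the stream for $Y_b$. By Lemma 20, the probabilities of answering High for $b=0$ and $b=1$ differ by at least $1/3-o(1)$. Fix the algorithm's coins so that this remains true.

Let $W$ be the set from Lemma 18. The expected density of $W$ within $L_0\times R$ is at most $40s/(kn)\le\beta/10$. So this density is at most $\beta$ with probability at least $0.9$. Condition on any $(\Pi,\mathbf M,L_0)$ for which it is.

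By Lemma 18, replacing $Y_b$ by $Y_b\cap W$ changes the output distribution by $O(1/n)$. By Lemma 21, the distributions of $Y_0\cap W$ and $Y_1\cap W$ differ by $o(1)$. The two probabilities of answering High therefore differ by at most $0.1+o(1)$, a contradiction. □

An estimate as in Corollary 16 solves $\mathrm{Gap}(k,2\alpha)$. Taking $k=\lfloor n/(200\alpha)\rfloor$ gives the matching lower bound for that corollary.

**Corollary 23.** *For $4\le\alpha\le n/200$, any one-pass algorithm that $\alpha$-approximates $\kappa(G)$ with probability at least $2/3$, on dynamic streams with parallel edges, uses $\Omega(n+n^2/(\alpha^4\log^4n))$ bits.*

### 6.4 Finding a Separator

Lemma 18 also shows that the saving in Theorem 15 does not extend to finding a cut.

**Theorem 24.** *Let $1\le k\le n/100$. Suppose that a one-pass algorithm for dynamic streams with parallel edges outputs a vertex cut of size at most $n/100$, with probability at least $2/3$, whenever $\kappa(G)\le k$. Then it uses $\Omega(kn)$ bits.*

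*Proof.* Suppose that $s\le kn/1000$. Use the stream for $Y=\{e\}$, where $e$ is uniform in $L\times R$. By (1), $\kappa(G_Y)=\sigma+1\le k$, and every vertex cut contains an endpoint of $e$. Fix the coins so that the algorithm succeeds on this distribution with probability at least $2/3$.

By Lemma 18, $e\in W$ with probability at most $0.04$. When $e\notin W$, the output is within $O(1/n)$ of the output on the stream for $Y=\emptyset$. Given $(\Pi,\mathbf M)$, the latter output is independent of $e$. Since $|L|,|R|\ge n/4$, a fixed set of at most $n/100$ vertices contains an endpoint of $e$ with probability at most $0.04$. The success probability is thus at most $0.08+o(1)$, a contradiction. □
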